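# Rare Answers over Incomplete Numerical Data: Approximation Dichotomies for Additive SUM Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

When numerical nulls are continuous random variables, sampling estimates the probability of a query answer with additive error. Such an estimate says little about rare answers. Console, Libkin and Peterfreund showed that relative error is out of reach for some query, but did not determine which queries allow it. We study this question for *additive* SUM queries: division-free queries whose value adds up over parts of the database that share no identifier. They may use self-joins, comparisons, negation and nested aggregation. Marked nulls are independent and have uniform, exponential or normal distributions, possibly truncated. Relative error is required up to an exponentially small additive term.

Assuming RP ≠ NP, we prove two dichotomies in data complexity. First, both tails of an additive query can be approximated if and only if the query is *separable*, that is, it always computes a sum of univariate functions of the nulls. Second, suppose that the query computes polynomials of the nulls. Then its lower tail can be approximated exactly when it is separable or convex, its upper tail exactly when it is separable or concave, and arbitrary intervals exactly when it is separable. The algorithms for separable queries are deterministic. The hardness results use truncated exponential nulls and hold even for approximation factors exponential in the number of nulls.

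## 1 Introduction

An aggregate computed over a table with missing numbers is itself uncertain, and a user needs to know how uncertain. Console, Libkin and Peterfreund [6] gave this a precise meaning. Each marked null carries a distribution over the reals, and one asks for the probability that the output of a query lies in a given interval. For an algebra RA\* with arithmetic and aggregation, they proved that this probability is well defined, #P-hard to compute, and approximable with additive error by sampling. They also constructed a query with no fully polynomial randomized approximation scheme (FPRAS), unless RP = NP.

Additive error is of little use when the event of interest is a large loss or a violated safety bound. Direct sampling needs about $10^6$ runs before it can tell a risk of $10^{-6}$ from a risk of $10^{-30}$. A single hard query, in turn, does not tell us whether ordinary queries allow anything better. Consider the following three.

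```
q1:  SELECT SUM(Wind*Wind*Wind)              FROM R
q2:  SELECT SUM((Plan-Actual)*(Plan-Actual)) FROM R
q3:  SELECT SUM(Price*(1-Discount))          FROM R
```

They have the same relational structure, and sampling treats them alike. With relative error they behave in three different ways. For $q_1$ we can approximate the probability of every interval, however narrow. For $q_2$ we can approximate the probability that the sum is small, but approximating the probability that it is large is NP-hard. For $q_3$ both tails are NP-hard to approximate.

Our goal is to explain such differences for a broad class of queries. We consider *additive* queries, which include sums over connected joins with comparisons, correlated negation and nested GROUP BY–HAVING blocks. On an incomplete database, a query defines a function of the nulls, its *lineage*. The complexity turns out to depend only on the shape of these functions. The lineages of $q_1$ are sums of univariate functions, those of $q_2$ are convex, and those of $q_3$ are in general neither. We prove that separability is the only way for both tails to be tractable. For polynomial lineages, convexity or concavity is the only other way for one tail to be tractable.

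Two results carry the classification. The first is a lower bound that needs only one interaction between two nulls, on one database, however weak or local that interaction is. The second is a deterministic algorithm for the probability that a sum of univariate polynomials of independent nulls lies in an interval. For discrete variables that problem contains Subset Sum. Subtracting two tail estimates does not solve it, because the interval may be exponentially less likely than either tail. We use a regularity property instead: the density of a sum of $d+1$ polynomials of degree at most $d$ has no narrow spikes.

The closest earlier classification is the trichotomy of Ré and Suciu [19] for self-join-free HAVING queries over discrete probabilistic databases. There, for a given aggregate and comparison, complexity is governed by the joins. Aggregates over continuous data were studied for probabilistic XML in [1]. Our algorithms for tails adapt known methods. The convex case rests on the volume algorithm of Dyer, Frieze and Kannan [8]. The separable case rounds distribution functions, as in [10, 13] and in the scheme of Li and Shi [18] for one tail of a sum of independent variables. Deterministic volume algorithms are known for a cube cut by a halfspace [2], and recently by a fixed number of separable constraints with nonnegative, monotone, convex summands [12]. A quasi-polynomial algorithm for separable polynomial constraints appears in [7]. These results do not give polynomial time for two-sided constraints with arbitrary polynomial summands. Finally, classifications of approximate counting for constraint problems contain intermediate cases, related to ferromagnetic spin systems [5]. No such case arises here, because the threshold acts as a global constraint. A similar effect is known for the Ising model at fixed magnetization [4].

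Section 2 fixes the data model, and Section 3 introduces additive queries. Section 4 states the dichotomies. Sections 5 and 6 present the lower and upper bounds, and Section 7 lists what remains open. Complete proofs are in the appendix.

## 2 Background

### 2.1 Incomplete Databases

We use the model of [6], with typed columns. Each column of a schema is an *identifier* column or a *numerical* column. Every relation has at least one identifier column, which may simply be a row number. Marked nulls $\bot_1,\bot_2,\dots$ occur only in numerical columns and may repeat. The schema may declare some numerical columns NOT NULL.

Relations are bags, and $\cup$ adds multiplicities. If $\mathbf D$ has nulls $\bot_1,\dots,\bot_n$ and $\bar x\in\mathbb R^n$, then $\mathbf D[\bar x]$ is the complete database obtained by replacing each $\bot_i$ with $x_i$.

We study data complexity on Turing machines. Input constants are rationals in binary, and bags are listed with repetitions.

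### 2.2 Distributions

Distinct nulls are independent. Each has a *standard* distribution: a density proportional to $e^{-ax^2-bx}$ on an interval, where $a\ge0$ and $b$ are rational and the endpoints are rational or infinite. These parameters are part of the input. Standard distributions include the uniform, exponential and normal ones used in [6], together with their truncations. When $a=0$ and the interval is bounded, the distribution is *truncated exponential*.

The abbreviation "a.e." refers to Lebesgue measure. The *oscillation* of a function on a set is its supremum minus its infimum there.

## 3 Query Language: Additive Sum Queries

The algebra RA\* has projection, selection by $=$ and $<$, product, union and difference. It also has an operator $\mathrm{Apply}_f$, which appends the value of $f$ as a new column, and grouping with summation. We use its *division-free* part, in which each $f$ is a polynomial with rational coefficients.

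A *sum query* $q$ adds up one numerical column of a division-free expression. It returns a single number, and the empty sum is $0$. Its negative $-q$ is again a sum query.

**Definition 1.** A sum query $q$ is *additive* if it is invariant under injective renamings of identifiers, and
$$q(\mathbf D\cup\mathbf D')=q(\mathbf D)+q(\mathbf D')$$
for all complete databases with no identifier in common. The two databases may share numerical values.

There is a simple sufficient condition. Call a well-typed division-free expression *connected* if:

- identifiers are compared only with identifiers, only by equality, and never enter arithmetic;
- every projection and every grouping retains an identifier column;
- every product is part of a join that equates an identifier column of one operand with an identifier column of the other.

**Proposition 2.** *The sum of a numerical column of a connected expression is additive.*

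Comparisons between numerical columns are unrestricted. Connected expressions can thus use self-joins, NOT EXISTS subqueries correlated by an identifier, and nested SUM, COUNT, MIN and MAX grouped by an identifier.

**Definition 3.** The *lineage* of $q$ on $\mathbf D$ is the function $E_{\mathbf D}(\bar x)=q(\mathbf D[\bar x])$. The query $q$ is

- *separable* if every lineage is a.e. of the form $g_1(x_1)+\dots+g_n(x_n)$ plus a constant;
- *polynomial* if every lineage is a.e. equal to a polynomial;
- *convex* (*concave*) if it is polynomial and all these polynomials are convex (concave).

A query is polynomial, for instance, if values that depend on nulls never enter a selection, a difference or a grouping list. The query `SELECT SUM(B) FROM R WHERE B >= 2`, modeled on the opening example of [6], is separable but not polynomial.

Lineages are closed under renaming variables and fixing variables to rationals. For an additive query they are also closed under sums with shared variables: take the union of the databases after making their identifiers disjoint.

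**Lemma 4.** *For every sum query $q$ there is $d\ge1$ with the following properties.*

1. *For each $\mathbf D$ there is a nonzero polynomial with rational coefficients and zero set $Z$ such that, on each connected component of $\mathbb R^n\setminus Z$, the lineage $E_{\mathbf D}$ is a polynomial of degree at most $d$ with rational coefficients.*
2. *If $q$ is polynomial, the polynomial a.e. equal to $E_{\mathbf D}$ is computable in polynomial time.*
3. *If $q$ is separable, a decomposition of $E_{\mathbf D}$ into univariate piecewise polynomials of degree at most $d$ is computable in polynomial time.*
4. *If $q$ is not separable, it has a non-separable lineage with two variables.*

## 4 Query Answering

### 4.1 Relative Error

For a sum query, the problem $\mathrm{Likelihood}[q,>,0]$ of [6], with constant endpoints, takes the following form.

> **Likelihood**$[q]$
>
> **Parameter:** a sum query $q$.
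>
> **Input:** a database $\mathbf D$ with standard nulls, and an interval $I$ with rational or infinite endpoints.
>
> **Problem:** compute $p=P(E_{\mathbf D}\in I)$.

We write **Lower**$[q]$ and **Upper**$[q]$ for the restrictions to $I=(-\infty,t]$ and $I=[t,\infty)$.

Even for one normal null, $p$ can be doubly exponentially small, so that no fraction of polynomial length approximates it with relative error. We therefore allow an additive term and charge for its number of bits.

**Definition 5.** A *relative scheme* takes an input and rationals $\varepsilon,\eta\in(0,1)$. It runs in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$. With probability at least $3/4$ it returns $\tilde p$ such that
$$|\tilde p-p|\le\varepsilon p+\eta .$$

A problem is *inapproximable* if some NP-complete problem reduces to it in polynomial time in the following sense. The reduction outputs an instance with $n\ge2$ truncated exponential nulls and a rational $\pi>0$. Yes-instances give $p\ge\pi$, and no-instances give $p\le2^{-n}\pi$.

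Every FPRAS is a relative scheme. Conversely, a relative scheme yields an FPRAS on any class of inputs with $p\ge2^{-\mathrm{poly}}$. A relative scheme for an inapproximable problem, run with $\varepsilon=1/10$ and $\eta=\pi/10$, would give NP ⊆ BPP and hence RP = NP [17].

### 4.2 The Dichotomies

**Theorem 6.** *Let $q$ be an additive sum query. If $q$ is separable, then both Lower$[q]$ and Upper$[q]$ have deterministic relative schemes. Otherwise at least one of them is inapproximable, and so is Likelihood$[q]$.*

For polynomial queries we classify each of the three problems separately.

**Theorem 7.** *Let $q$ be an additive polynomial sum query.*

1. *Lower$[q]$ has a relative scheme if $q$ is separable or convex.*
2. *Upper$[q]$ has a relative scheme if $q$ is separable or concave.*
3. *Likelihood$[q]$ has a relative scheme if $q$ is separable.*

*Each problem is inapproximable whenever its condition fails. For separable $q$ the schemes are deterministic.*

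The conditions are semantic, but for single-block queries they can be read off the SELECT clause.

**Corollary 8.** *Let $q_f$ sum a polynomial $f$ of distinct nullable columns over a connected, self-join-free equijoin on identifiers. Then $q_f$ is separable, convex or concave exactly when $f$ is. In particular, Theorem 7 gives a decidable classification of these queries.*

This accounts for $q_1,q_2,q_3$. With self-joins, the summand alone does not determine the answer. Summing `R1.A*R2.A` over pairs of rows with the same identifier gives a sum of squares of linear functions. That query is convex although $xy$ is not.

Hardness need not come from repeated nulls. Let $q$ sum a non-separable polynomial $f(x,y)$ over the join of $X(i,x)$, $S(i,j)$ and $Y(j,y)$. Then one of its tails is inapproximable even when every null occurs once (Appendix C).

Neither hypothesis of Theorem 7 can simply be dropped.

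- The square of `SUM(A)` is not additive. It is neither separable nor concave, but each nontrivial upper tail is a disjoint union of two tails of `SUM(A)`, and so has a relative scheme.
- The query `SELECT SUM(A) FROM R WHERE B > 0`, with `A` declared NOT NULL, is additive and separable but not polynomial. Take integers in `A` and independent nulls uniform on $[-1,1]$ in `B`. The probability of $[t-\frac12,t+\frac12]$ is then $2^{-n}$ times the number of subsets with sum $t$. Its Likelihood problem is therefore inapproximable.

## 5 Hardness

A standard null has a log-concave density, so it does not by itself concentrate near two separated values. Two-valued behavior has to come from the query. The next definition describes the gadget we need.

**Definition 9.** A *switch* of $q$ consists of

- a lineage $f(\bar x)$, with one variable designated as the *port*;
- a box $B$ with rational corners and nonempty interior;
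- a measurable *state* function $\sigma:B\to\{0,1\}$;
- *anchors* $u^0,u^1\in B$, numbers $f^0\ne f^1$, and an affine function $\ell$, all given by real algebraic numbers.

Put $\delta(\bar x)=\|\bar x-u^{\sigma(\bar x)}\|_1$. For some $c,C>0$ we require:

- **(S1)** $f^0+\ell(u^0)=f^1+\ell(u^1)=0$;
- **(S2)** $|f-f^{\sigma}|\le C\delta$ and $f+\ell\ge c\delta$ a.e. on $B$;
- **(S3)** for $i=0,1$, state $i$ holds on a nonempty open box in $B$ that has $u^i$ as a corner.

Consider two switches with ports $x$ and $y$, and write the data of the second with hats and its state as $\tau$. They are *coupled* if there are a lineage $g(x,y)$ and algebraic numbers $g^{ij}$ such that
$$g^{00}+g^{11}\ne g^{01}+g^{10}\qquad\text{and}\qquad |g-g^{\sigma\tau}|\le C(\delta+\hat\delta)\ \text{ a.e. on }B\times\hat B .$$

Thus $f+\ell$ has two sharp minima of equal depth, and $f$ tells them apart.

**Proposition 10.** *If an additive query $q$ has two coupled switches, then Lower$[q]$ is inapproximable.*

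Under steep exponential densities, the probability of $E\le t$ is governed by the least value of an affine function $L$ on that set. We arrange that $E+L\ge0$, with near-equality only at anchors whose states satisfy prescribed implications. Upper bounds on both $E$ and $L$ then pin down the value of $E$, which counts the switches in state $1$. What remains is the classical encoding of Clique as a knapsack problem with precedence constraints [9, 16]. The sign of the interaction plays no role.

**Proposition 11.** *Let $q$ be a sum query.*

1. *If $q$ is polynomial but neither convex nor separable, then $q$ has two coupled switches.*
2. *If $q$ is not separable, then $q$ or $-q$ has two coupled switches.*

For the first part we use a small box whose diagonal follows the most negative curvature of a lineage. For the second, the interaction may be confined to the boundaries between polynomial pieces, or even to a single corner. We examine each possibility.

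## 6 Approximation

The results of this section do not need additivity. A *histogram variable* has a rational constant density on each of $N$ equal cells of $[0,1]$.

**Lemma 12.** *Given $n$ standard nulls and $\varepsilon,\eta$, the following steps take time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$.*

1. *Each null can be truncated and affinely rescaled to have density proportional to $e^{-\varphi_i}$ on $[0,1]$. Here $\varphi_i$ is convex, has degree at most two, and satisfies $0\le\varphi_i\le O(\log(2n/\eta))$. The probability of every event changes by at most $\eta$.*
2. *The resulting nulls can be replaced by histogram variables. The probability of every event changes by a factor of at most $e^{\varepsilon}$.*

### 6.1 Tails

The next lemma adds a coarse counter $T$ to the method of [10, 13, 18]. The counter will be needed for intervals.

**Lemma 13.** *Let $Y_i=g_i(X_i)$ for $i\le m$, where the $X_i$ are independent histogram variables and the $g_i$ are explicit piecewise polynomials of bounded degree. Let $R$ bound the sum of their oscillations, and let $\gamma>0$ be rational. Put*
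$$V=\sum_iY_i,\qquad T=\sum_i\lfloor Y_i/\gamma\rfloor,\qquad F_k(y)=P(T=k,\ V\le y).$$
*In deterministic time polynomial in the input size, $1/\varepsilon$, $\log(1/\eta)$ and $R/\gamma$, one can compute step functions $\tilde F_k$, for all possible values $k$ of $T$, with*
$$(1-\varepsilon)F_k-\eta\le\tilde F_k\le F_k .$$
*The same holds for $G_k(y)=P(T=k,\ V\ge y)$.*

**Proposition 14.** *If $q$ is separable, then Lower$[q]$ and Upper$[q]$ have deterministic relative schemes.*

**Proposition 15.** *If $q$ is convex, then Lower$[q]$ has a relative scheme.*

### 6.2 Intervals

The density of a single $g(X)$ can be unbounded near the critical values of $g$. Many narrow spikes at arbitrary positions could encode Subset Sum. The following lemma shows that $d+1$ summands already remove them. Its bound is multiplicative, so it remains useful where the density is very small.

**Lemma 16.** *For every $d\ge1$ there is $C\ge1$ with the following property. Let $X_1,\dots,X_{d+1}$ be independent and uniform on compact intervals $J_i$. Let $g_i$ be polynomials of degree at most $d$ whose oscillations on $J_i$ lie in $[h,2h]$, where $h>0$. Then $\sum_i g_i(X_i)$ has a continuous density $\rho$. If $\mu$ is the midpoint of its range and $0\le u\le h/2$, then*
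$$\rho(z)\le C\rho(z+u)\ \text{ for }z\le\mu,\qquad \rho(z)\le C\rho(z-u)\ \text{ for }z\ge\mu .$$

**Theorem 17.** *For every fixed $d$ there is a deterministic relative scheme for $P(\sum_i g_i(X_i)\in I)$. The input consists of independent standard variables $X_i$, rational polynomials $g_i$ of degree at most $d$, and an interval $I$ with rational or infinite endpoints.*

The algorithm has three steps.

1. Split the sum into $U$, the $d+1$ summands of largest scale, and the remainder $V$.
2. Approximate $\psi(z)=P(U+z\in I)$ by a step function. This is a problem in constant dimension.
3. Estimate $p=\mathbb E\,\psi(V)$. For each step of the function and each value of $T$, subtract two tail estimates from Lemma 13, taken on the side where they are smaller.

By Lemma 16, $\psi$ stays large on at least one side of every point. As a result, each weighted tail used in the last step is $O(p+\eta)$, and the subtractions lose little accuracy.

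## 7 Conclusion

For additive SUM queries over standard nulls, and assuming RP ≠ NP, separability characterizes when both tails can be approximated with relative error. For polynomial queries, separability and convexity together settle each tail and arbitrary intervals.

For non-polynomial queries we have not classified a single tail, nor intervals in the separable case. Division and non-additive queries are also outside our results. Finally, our hard instances use truncated exponential nulls. If only uniform nulls, or only untruncated normal nulls, are allowed, then more queries may be tractable.

## A Results Used in the Proofs

**(F1) Markov's inequality [3].** A polynomial $g$ of degree at most $d$ with oscillation $R$ on an interval $J$ satisfies $|g'|\le d^2R/|J|$ on $J$.

**(F2) Van der Corput's estimate [15, Proposition 2.1].** For real $g(x)=\sum_{j\le d}a_jx^j$,
$$\Big|\int_0^1e^{\mathrm i g(x)}dx\Big|\le C_d\Big(\sum_{j\ge1}|a_j|\Big)^{-1/d}.$$

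**(F3) The ellipsoid method [11, Theorem 3.2.1].** Given a separation oracle for a closed convex subset of $[0,1]^n$ and a rational $r>0$, one can in polynomial time either find a point of the set or certify that its volume is at most $r$.

**(F4) Volume approximation [8].** The volume of a convex body has an FPRAS, given a membership oracle, a rational ball inside the body and a rational ball containing it.

**(F5)** Clique is NP-complete on regular graphs. This follows by complementation from Independent Set on cubic graphs [9].

We also use two standard facts [14]. Roots of univariate rational polynomials can be isolated, compared and approximated in polynomial time. A real algebraic curve in the plane decomposes into finitely many points and smooth arcs.

In the algorithms we assume $\varepsilon,\eta\le1/2$. It suffices to achieve error $O(\varepsilon)p+O(\eta)$.

## B Proofs of Section 3

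### B.1 Proof of Proposition 2

By induction, a connected expression $e$ commutes with renamings of identifiers. Each of its output tuples contains an identifier, and all identifiers in the output come from the input.

The same induction gives $e(\mathbf D\cup\mathbf D')=e(\mathbf D)\cup e(\mathbf D')$ when the two databases share no identifier. Indeed, tuples from the two parts never join, never fall into the same group, and never cancel in a difference. The other operators distribute over bag union. Summing a column proves the claim. ∎

### B.2 Proof of Lemma 4

**Part 1.** Evaluate $q$ symbolically, with polynomials in $\bar x$ as entries. Selection, grouping and difference test the signs of differences of entries. By induction on $q$, whatever the outcomes of the tests, the following hold:

- all intermediate bags have polynomially many tuples;
- all entries have degree at most a constant $d$, and coefficients of absolute value at most $2^{\mathrm{poly}}$;
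- the entries have integer coefficients after multiplication by a fixed power of the product of the denominators in $\mathbf D$ and $q$.

We can therefore compute an integer $H$ such that every test is the sign of an integer polynomial of degree at most $d$ with coefficients bounded by $H$. Let $Z$ be the union of the zero sets of all such nonzero polynomials. On each component of its complement all tests have constant outcomes. This proves Part 1.

**A point outside $Z$.** Let $M=dn^d+1$ and $e_j=\sum_{s=0}^dj^sM^s$. A multiset of at most $d$ indices is determined by its power sums of orders $0,\dots,d$, and each of these is less than $M$. So the substitution $x_j=z^{e_j}$ sends distinct monomials of degree at most $d$ to distinct powers of $z$. By Cauchy's root bound, the point $\bar r$ with $r_j=(H+1)^{e_j}$ lies outside $Z$. It has polynomially many bits.

**Part 2.** Evaluate symbolically, deciding each test at $\bar r$. The result agrees with $E_{\mathbf D}$ near $\bar r$, so it is the required polynomial.

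**Part 3.** Write $E=E_{\mathbf D}$. By Fubini's theorem, $E$ is separable if and only if
$$E(\bar x)-E(\bar y)=\sum_i\big(E(\bar y[i\leftarrow x_i])-E(\bar y)\big)\tag{1}$$
for a.e. $(\bar x,\bar y)$. If so, continuity gives (1) whenever all its arguments avoid $Z$. Each axis-parallel line through $\bar r$ meets $Z$ in finitely many points. Hence (1) holds for $\bar y=\bar r$ and a.e. $\bar x$.

It remains to compute $E$ along these lines. Process the operators of $q$ in turn, keeping a partition of the line into intervals and the symbolic relations valid on each. An operator splits each interval at the roots of polynomially many polynomials of degree at most $d$. There are constantly many operators, so the total work is polynomial.

**Part 4.** The difference of the two sides of (1) telescopes into *mixed differences*
$$E(x_i,x_j,\bar w)-E(x_i,y_j,\bar w)-E(y_i,x_j,\bar w)+E(y_i,y_j,\bar w),$$
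where $\bar w$ lists the other coordinates. If $E$ is not separable, one of these is nonzero on a set of positive measure. It is then nonzero at a point where its four arguments avoid $Z$, and hence on an open set. Fix $\bar w$ to a rational value from that set. ∎

## C Proofs of Section 4

**Theorem 6.** The upper bound is Proposition 14. The lower bound follows from Propositions 11(2) and 10, because Lower$[-q]$ is Upper$[q]$ with the threshold negated. ∎

**Theorem 7.** Part 1 follows from Propositions 14 and 15 for the upper bound, and Propositions 11(1) and 10 for the lower bound. Part 2 is Part 1 applied to $-q$. For Part 3, a separable polynomial has no monomial involving two variables. So Lemma 4(2) and Theorem 17 give the scheme, and Theorem 6 gives hardness. ∎

**Corollary 8.** Take one tuple per relation, with all identifiers equal and distinct nulls in the arguments of $f$. Its lineage is $f$. Conversely, every lineage is a sum of copies of $f$ with variables renamed, identified or fixed. These operations preserve all three properties. Separability of $f$ is visible from its monomials, and convexity and concavity are sentences of the decidable theory of the reals. ∎

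**The example without repeated nulls.** Use Case 1 of Appendix D.3 with $F=f$. The lineage built in Appendix D.1 is then a sum of copies of $f(x,y)$ in which no null is used in both positions. Store each null once, in $X$ or in $Y$, and add one row to $S$ for each copy. ∎

## D Proofs of Section 5

### D.1 Proof of Proposition 10

All constants below depend only on the two switches and on $g$. Exchanging the states of the second switch if necessary, we can write
$$g^{\sigma\tau}=\alpha+\beta\sigma+\gamma\tau+\Delta\,\tau(1-\sigma),\qquad\Delta>0 .$$
By (S1) and $f^0\neq f^1$, the two anchors of a switch are distinct. Choose affine functions $\lambda,\hat\lambda$ with algebraic coefficients such that $\lambda(u^i)=\hat\lambda(\hat u^i)=i$.

**Construction.** Take an $r$-regular graph with $m$ edges and an integer $k\ge2$ with $\binom k2\le m$. Introduce a tuple of nulls $\bar x_v\in B$ for each vertex $v$, and a tuple $\bar y_e\in\hat B$ for each edge $e$. Let $x_v$ and $y_e$ be their ports. For positive integers $N,\hat N$ define
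$$E=N\sum_vf(\bar x_v)+\hat N\sum_e\hat f(\bar y_e)+\sum_{v\in e}g(x_v,y_e),$$
$$L=N\sum_v\ell(\bar x_v)+\hat N\sum_e\hat\ell(\bar y_e)-\sum_{v\in e}\big(\alpha+\beta\lambda(\bar x_v)+\gamma\hat\lambda(\bar y_e)\big).$$
The last sums range over the $2m$ incident pairs. Let $\mathcal B$ be the product of all the boxes, and let $n$ be its dimension.

For a point of $\mathcal B$ with states $\sigma_v,\tau_e$, put
$$s=\sum_v\sigma_v,\qquad \hat s=\sum_e\tau_e,\qquad b=\sum_{v\in e}\tau_e(1-\sigma_v),\qquad W=N\sum_v\delta(\bar x_v)+\hat N\sum_e\hat\delta(\bar y_e).$$
Put also
$$A=N(f^1-f^0)+r\beta,\qquad \hat A=\hat N(\hat f^1-\hat f^0)+2\gamma,\qquad e_0=\sum_vNf^0+m\hat N\hat f^0+2m\alpha .$$

Choose $\hat N$ to be a large constant, and then $N$ to be a large constant multiple of $m$. Since $r\le m$, we can ensure that $|\hat A|\ge1$ and $|A|\ge m|\hat A|+1$. By additivity, $E$ is the lineage of a database of polynomial size.

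An incident pair contributes $\Delta\tau_e(1-\sigma_v)+O(\delta(\bar x_v)+\hat\delta(\bar y_e))$ to $E+L$. For large enough constants in $N$ and $\hat N$, these errors add up to at most half of the lower bound supplied by (S2). Thus there are constants $c_1,C_1>0$ such that, a.e. on $\mathcal B$,
$$|E-(e_0+As+\hat A\hat s+\Delta b)|\le C_1W,\tag{2}$$
$$\Delta b+c_1W\le E+L\le\Delta b+C_1W.\tag{3}$$

Let $t_0=e_0+Ak+\hat A\binom k2$. Fix a rational constant $\theta>0$ with $2\theta<\Delta$ and $\theta+2C_1\theta/c_1<1$.

**If there is no $k$-clique.** We claim that a.e. point with $E\le t_0+\theta$ has $L>-t_0+\theta$. Suppose that a point satisfies (2), (3), $E\le t_0+\theta$ and $L\le-t_0+\theta$. By (3),
$$b=0,\qquad W\le2\theta/c_1,\qquad E\ge-L\ge t_0-\theta .$$
Then (2) gives
$$\Big|A(s-k)+\hat A\Big(\hat s-\binom k2\Big)\Big|<1 .$$
By the choice of $A$ and $\hat A$, this forces first $s=k$ and then $\hat s=\binom k2$. Since $b=0$, all $\binom k2$ edges in state $1$ have both ends among the $k$ vertices in state $1$. These vertices form a clique, a contradiction.

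**If there is a $k$-clique.** Give state $1$ to its vertices and edges, and state $0$ to all others. By (S3), there is a cube of side $w=1/\mathrm{poly}(n)$ with these states on which $W\le\theta/(8C_1)$. By (2) and (3), a.e. point of this cube satisfies $E\le t_0+\theta/4$ and $L\le-t_0+\theta/4$.

**The distributions.** Compute a rational $t\in[t_0+\theta/4,\,t_0+\theta]$ and a rational affine function $\tilde L$ within $\theta/8$ of $L$ on $\mathcal B$. For a positive integer $\Lambda$, give the nulls the joint density $e^{-\Lambda\tilde L}/Z_0$ on $\mathcal B$, where $Z_0$ is the normalizing constant. Because $\tilde L$ is affine, the nulls are independent and truncated exponential. For $p=P(E\le t)$ we obtain
$$p\ge w^n\,e^{\Lambda(t_0-3\theta/8)}/Z_0\quad\text{if there is a $k$-clique,}$$
$$p\le\mathrm{vol}(\mathcal B)\,e^{\Lambda(t_0-7\theta/8)}/Z_0\quad\text{otherwise.}$$

Since $\mathrm{vol}(\mathcal B)\le2^{O(n)}$, some $\Lambda=O(n\log n)$ makes the first bound at least $2^{n+1}$ times the second. All exponents are polynomially bounded, and $Z_0$ is a product of elementary one-dimensional integrals. So in polynomial time we can compute a rational $\pi$ between half of the first bound and the first bound. With (F5), this proves the proposition. ∎

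### D.2 Three Kinds of Switches

**Smooth switches.** Suppose that a lineage $f$ agrees with a polynomial near a point $\bar p\in\mathbb R^k$. Suppose also that the least eigenvalue $-\kappa$ of its Hessian $H$ at $\bar p$ is negative and simple, with an eigenvector $\bar a$ that has no zero entry.

*Claim. Arbitrarily close to $\bar p$ there is a nonempty open set of pairs $(u^0,u^1)$ in which every rational pair is the anchor pair of a switch with lineage $f$.*

On $[-1,1]^k$ let $Q(\bar z)=\frac12\sum_{i,j}H_{ij}a_ia_jz_iz_j$. Then
$$Q(\bar z)\ge-\frac\kappa2\sum_ia_i^2z_i^2\ge-\frac\kappa2\sum_ia_i^2=Q(\pm\mathbf 1).$$
The eigenvalue is simple, so equality holds throughout only at $\pm\mathbf 1$. Moreover $\partial_iQ(\pm\mathbf 1)=\mp\kappa a_i^2$, so $Q$ grows at a linear rate on entering the cube from either corner. By compactness,
$$Q(\bar z)-Q(\mathbf 1)\ge c\cdot\mathrm{dist}(\bar z,\{\mathbf 1,-\mathbf 1\}).$$
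The same inequality, with a smaller $c$, holds for every function sufficiently $C^1$-close to $Q$ that takes equal values at $\pm\mathbf 1$. Near the two corners this follows from the derivatives, and elsewhere from uniform closeness.

Substitute $x_i=p_i+wa_iz_i$. After subtracting an affine function and dividing by $w^2$, the function $f$ converges to $Q$ in $C^1$ as $w\to0$. A further affine correction, tending to zero, equalizes its values at the two corners. So for small $w$, conditions (S1)–(S3) hold on the box with opposite corners $u^0=\bar p-w\bar a$ and $u^1=\bar p+w\bar a$. Here $f^i=f(u^i)$, and the state is the index of the nearer anchor.

By continuity, the same is true for all nearby pairs of corners. Finally, $f(u^0)-f(u^1)$ is a nonzero polynomial in the pair, so we can shrink the open set to ensure $f^0\ne f^1$. This proves the claim.

Any variable can serve as the port. Suppose that a lineage $g(x,y)$ is a.e. equal, on the product of the ranges of the ports, to a polynomial with $\partial_x\partial_yg\not\equiv0$. Its mixed difference is then a nonzero polynomial in the four port coordinates of two anchor pairs. Some two rational pairs from the open set therefore give coupled switches.

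**Jump switches.** Suppose that a unary lineage is a.e. equal to a polynomial $f_-$ just left of an algebraic point $\xi$, and to a polynomial $f_+$ just right of it. Assume $f_+(\xi)>f_-(\xi)$. A jump in the other direction is handled by reflection.

Take a short rational interval $[a,b]$ with $\xi$ in its interior. Let the state be $0$ left of $\xi$ and $1$ right of it. Take anchors $\xi$ and $b$, put $f^0=f_-(\xi)$ and $f^1=f_+(b)$, and define $\ell$ by (S1). The slope of $\ell$ tends to $-\infty$ as $b\to\xi$. For a short interval, $f+\ell$ thus has derivative at most $-1$ on each side of $\xi$. This gives (S2), and (S3) is clear.

**Kink switches.** Suppose instead that $f_-(\xi)=f_+(\xi)$ and $f_-'(\xi)>f_+'(\xi)$. Take a short rational interval $[a,b]$ with $\xi$ in its middle third. One of the two slopes is nonzero, so we may assume $f_-(a)\ne f_+(b)$.

Use the anchors $a,b$, let the state be the index of the nearer one, and let $-\ell$ be the chord. The slope of the chord lies between the two one-sided slopes and is bounded away from both. Hence $f+\ell$ grows at a linear rate from each endpoint up to $\xi$, and we have a switch.

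### D.3 Proof of Proposition 11

**Part 1.** Take a non-convex lineage and a rational point outside its set $Z$ at which the Hessian is not positive semidefinite. Choose a minimal principal submatrix that is not positive semidefinite, and fix all other variables at that point.

By minimality, no eigenvector for the least eigenvalue of this submatrix has a zero entry. The eigenvalue is therefore simple, since two independent eigenvectors could be combined to cancel an entry. So we have smooth switches.

Next take a non-separable lineage. Some mixed second derivative is nonzero at a rational point outside its set $Z$. Fixing the other variables there gives a lineage $g(x,y)$. Since $q$ is polynomial, $g$ is a.e. equal to a single polynomial on all of $\mathbb R^2$, and this polynomial has $\partial_x\partial_yg\not\equiv0$. By Appendix D.2, it couples two of the smooth switches.

**Part 2.** By Lemma 4(4) there is a non-separable lineage $F(x,y)$. Its *pieces* are the polynomials that it equals on the components of $\mathbb R^2\setminus Z$.

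Cut $Z$ into finitely many points and smooth arcs, so that each arc is horizontal, vertical or *slanted*. Slanted means that its tangent is nowhere parallel to an axis. A *wall* is an arc with different pieces on its two sides. We distinguish four cases.

*Case 1: some piece is not separable.* At some point of its component, the Hessian has a nonzero off-diagonal entry. A symmetric $2\times2$ matrix of this kind has distinct eigenvalues, and its eigenvectors have no zero entry. After replacing $q$ by $-q$ if necessary, the least eigenvalue is negative. We obtain two smooth switches with ports $x$ and $y$, coupled by $F$ itself.

From now on all pieces are separable. The difference of the pieces across a wall then has the form $\Gamma(x,y)=\alpha(x)+\beta(y)\not\equiv0$.

*Case 2: there is a slanted wall.* Near a point $\bar p$ of the wall, we have $F=P+\Gamma\cdot1_\Omega$ off the wall. Here $P$ is a separable polynomial and $\Omega$ is one side of the wall.

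If $\Gamma$ does not vanish identically on the wall, choose $\bar p$ with $\Gamma(\bar p)\ne0$. All horizontal and vertical restrictions of $F$ near $\bar p$ then jump at the wall.

Otherwise $\Gamma$ is nonconstant and vanishes on the wall. Since the wall is slanted, we can choose $\bar p$ with $\nabla\Gamma(\bar p)=(\alpha'(p_1),\beta'(p_2))\ne0$. This vector is normal to the wall, so both its entries are nonzero. Near $\bar p$, the function $F$ is thus $P+\min(\Gamma,0)$ or $P+\max(\Gamma,0)$. Replacing $q$ by $-q$ if necessary, assume the first form. All horizontal and vertical restrictions near $\bar p$ then have a concave kink at the wall.

In both situations, each restriction $F(\cdot,b)$ with rational $b$ near $p_2$ yields switches. The sizes of the jumps or kinks are bounded below, so the admissible interval length is uniform in $b$. The points where these restrictions cross the wall are dense near $p_1$. Consequently, the endpoints of any sufficiently short interval near $p_1$ can be approximated arbitrarily well by the anchors of a switch in $x$. The same holds for $y$ near $p_2$.

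Since the wall is slanted, there are arbitrarily small axis-parallel rectangles near $\bar p$ with one corner in $\Omega$ and three corners strictly on the other side. This is an open condition, so the anchors of two switches span such a rectangle. The mixed difference of $F$ on it equals $\pm\Gamma$ at the corner in $\Omega$, which is nonzero. Also, $F$ is essentially bounded on the product of the two intervals and is polynomial near each of the four corners. Hence $F$ couples the two switches.

*Case 3: there is a vertical wall $x=\xi$ with $\beta$ nonconstant, or a horizontal wall with $\alpha$ nonconstant.* By symmetry, consider the former. Let $F_-$ and $F_+=F_-+\Gamma$ be the left and right pieces. Choose a point $(\xi,y_0)$ of the wall with $\beta'(y_0)\ne0$ and $\Gamma(\xi,y_0)\ne0$. By reflection, assume $\Gamma(\xi,y_0)>0$.

Take a small rational box $[a,b]\times J$ around this point, with the state given by the side of $\xi$. Let the coefficient of $y$ in $\ell$ be an algebraic number strictly between $-\partial_yF_-$ and $-\partial_yF_+$ at $y_0$. For small $J$, the derivative $\partial_y(F+\ell)$ is then bounded away from zero and has opposite signs on the two sides. Let $y^0$ and $y^1$ be the ends of $J$ that minimize $F+\ell$ on the left and on the right. They are opposite ends.

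Take anchors $(\xi,y^0)$ and $(b,y^1)$, with $f^0=F_-(\xi,y^0)$ and $f^1=F_+(b,y^1)$. Determine the other coefficients of $\ell$ by (S1). As the box shrinks, $f^1-f^0$ tends to $\Gamma(\xi,y_0)>0$, so the coefficient of $x$ tends to $-\infty$. For a small box we thus have $\partial_x(F+\ell)\le-1$ on both sides, and (S2) follows.

Take two copies of this switch, with ports $x$ and $y$. Within each pair of states, $F$ is a polynomial of the two ports. Its mixed difference at the anchors is $\beta(y^1)-\beta(y^0)\ne0$. So $F$ couples the two copies.

*Case 4: none of the above.* All walls are now parallel to the axes. Extend them to full lines. On each rectangle of the resulting grid, $F$ is a.e. a single separable polynomial. The change across a vertical grid edge depends only on $x$, and the change across a horizontal one only on $y$.

Consider a grid vertex $(\xi,\zeta)$ with adjacent pieces $F_{\sigma\tau}$, where $\sigma$ and $\tau$ indicate the sides of $\xi$ and $\zeta$. The polynomial $\Delta=F_{11}-F_{10}-F_{01}+F_{00}$ depends only on $x$ and also only on $y$. It is therefore a constant, and
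$$F_{\sigma\tau}=F_{00}+\sigma\alpha(x)+\tau\beta(y)+\sigma\tau\Delta\tag{4}$$
for some polynomials $\alpha,\beta$.

If $\Delta=0$ at every vertex, then the change across each grid line is the same along the whole line. In that case $F$ is a.e. a separable polynomial plus terms of the forms $\alpha(x)1_{x>\xi}$ and $\beta(y)1_{y>\zeta}$. This contradicts non-separability.

So $\Delta\ne0$ at some vertex. The jumps across $x=\xi$ just above and just below it differ by $\Delta$, so one of them is nonzero. Restricting $F$ to a suitable rational horizontal line not contained in $Z$ gives a jump switch in $x$ whose state is the side of $\xi$. Likewise there is a jump switch in $y$ whose state is the side of $\zeta$. By (4), $F$ couples them, with mixed difference $\pm\Delta$. ∎

## E Proofs of Section 6

### E.1 Proof of Lemma 12

Write the density of a null as proportional to $e^{-\varphi}$, where $\varphi$ has minimum $0$ on the support. Choose an integer $\Lambda=O(\log(2n/\eta))$ with $\Lambda\ge\ln(n/\eta)+1$. Truncate the null to a rational subinterval of its support that contains $\{\varphi\le\Lambda\}$ and is contained in $\{\varphi\le\Lambda+1\}$.

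On either side of the mode, consider the line through the minimum of $\varphi$ and the point where $\varphi=\Lambda$, if there is one. By convexity, $\varphi$ lies below this line before that point and above it afterwards. The discarded mass is therefore at most $e^{-\Lambda}/(1-e^{-\Lambda})\le\eta/n$. Rescaling to $[0,1]$ proves Part 1.

By (F1), we now have $|\varphi'|\le4(\Lambda+1)$. With $N=O(n\Lambda/\varepsilon)$ cells we can compute a histogram density within a factor $e^{\varepsilon/n}$ of the true density at every point. Multiplying over the nulls proves Part 2. ∎

Rescaling the variables preserves separability, convexity and degree.

### E.2 Proof of Lemma 13

Let $\nu$ be a measure of mass at most $1$ with distribution function $F$. An *$(\varepsilon,\eta)$-sketch* of $\nu$ is a measure with finitely many rational atoms whose distribution function satisfies $(1-\varepsilon)F-\eta\le\tilde F\le F$ everywhere. Fix working accuracies $\varepsilon_0,\eta_0$. The *levels* are $0$ and the powers $(1+\varepsilon_0)^{-j}$, down to the first one below $\eta_0$. We use three operations.

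- *Addition.* A sum of sketches is a sketch of the sum. The relative error is the largest of the relative errors, and the additive errors add up.
- *Convolution.* The convolution of an $(\varepsilon_1,\eta_1)$-sketch and an $(\varepsilon_2,\eta_2)$-sketch is an $(\varepsilon_1+\varepsilon_2,\eta_1+\eta_2)$-sketch of the convolution. To see this, replace one factor at a time in $\int F_1(y-z)\,d\nu_2(z)=\int F_2(y-z)\,d\nu_1(z)$.
- *Compression.* Rounding $\tilde F$ down to a level adds $(\varepsilon_0,\eta_0)$ to the errors. It leaves $O(\varepsilon_0^{-1}\log(1/\eta_0))$ atoms.

We first sketch the law of $Y_i$ restricted to $[k\gamma,(k+1)\gamma)$. The constant pieces of $g_i$ give polynomially many atoms at rational points. We keep these and approximate their masses from below.

The remaining part has a continuous distribution function, which root isolation evaluates to any number of bits in polynomial time. This part gives mass at most $2^{\mathrm{poly}}\delta^{1/d}$ to any interval of length $\delta\le1$. Indeed, if a piece $g$ has degree $e\ge1$ and leading coefficient $a$, then $|g(x)-y|\le\delta$ forces $x$ to lie within $(\delta/|a|)^{1/e}$ of a complex root of $g-y$. So for each positive level $\lambda$ at least $\eta_0$ below the total mass, binary search finds a rational point where the distribution function lies in $[\lambda,\lambda+\eta_0]$. Let $\tilde F(y)$ be the largest level whose point is at most $y$, or $0$ if there is none. Together with the atoms, this gives an $(\varepsilon_0,O(\eta_0))$-sketch.

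Now add the variables one at a time, keeping one sketch for each value of the partial counter. There are at most $M=O(R/\gamma+m)$ such values. In each round we convolve, add the results that have the same counter, and compress. After $m$ rounds the relative error is $O(m\varepsilon_0)$, and the additive error is at most $(O(M))^m\eta_0$.

We can make these at most $\varepsilon$ and $\eta$ while keeping $1/\varepsilon_0$ and $\log(1/\eta_0)$ polynomial. Each atom position is a sum of at most $m$ initial positions, so all bit lengths are polynomial. For $G_k$, reflect the real line. ∎

### E.3 Proof of Proposition 14

Apply Lemmas 4(3) and 12. Then use Lemma 13 with $\gamma=R$, for any positive rational bound $R$ on the sum of the oscillations, and with additive accuracy $\eta/n$. Add the estimates over the $O(n)$ values of $k$. ∎

### E.4 Proof of Proposition 15

By Lemmas 4(2) and 12(1), we must approximate $Z_0^{-1}\int_{\mathcal K}e^{-\varphi}$, where $\mathcal K=\{\bar x\in[0,1]^n:E(\bar x)\le t\}$. Here $E$ and $\varphi=\sum_i\varphi_i$ are explicit convex polynomials, and $0\le\varphi\le\Phi$ on the cube for a polynomially bounded integer $\Phi\ge1$. The constant $Z_0\ge e^{-\Phi}$ is a product of one-dimensional integrals, which Riemann sums approximate as in Lemma 12.

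Choose a rational $r>0$ of polynomial length with $(2n+1)re^\Phi\le\eta$. Let $\mathcal K_r$ be the set of points whose $2n$ translates by $\pm r$ along the axes all lie in $\mathcal K$. This is a closed convex subset of $\mathcal K$, and the gradient of $E$ and the facets of the cube give it a separation oracle. On each line in a given axis direction, the condition for that direction removes length at most $2r$ from $\mathcal K$. Hence $\mathrm{vol}(\mathcal K\setminus\mathcal K_r)\le2nr$.

Apply (F3) to $\mathcal K_r$. If its volume is at most $r$, then $p\le\eta$ and we return $0$. Otherwise we obtain a point $\bar x_0$ such that $\mathcal K$ contains the ball of radius $r/n$ around $\bar x_0$. Let $m=\lceil2\Phi^2/\varepsilon\rceil$ and consider the convex body
$$\{(\bar x,\bar y)\in\mathcal K\times\mathbb R^m:\ 0\le y_j\le1-\varphi(\bar x)/m\ \text{ for all }j\}.$$
It lies in the unit cube and contains a ball of radius $\min(r/n,1/4)$ around $(\bar x_0,\frac14,\dots,\frac14)$. Its volume is $\int_{\mathcal K}(1-\varphi/m)^m$, which is within a factor $e^{\varepsilon}$ of $\int_{\mathcal K}e^{-\varphi}$. Now apply (F4). ∎

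### E.5 Proof of Lemma 16

Scale so that $h=1$. Put $K=d+1$, $G(\bar x)=\sum_{i\le K}g_i(x_i)$ and $B=\prod_iJ_i$. For a box $B'\subseteq B$, let $\rho_{B'}$ be the density of the image under $G$ of Lebesgue measure on $B'$. Constants depend only on $d$.

**Claim 1.** *Suppose that each $g_i$ has oscillation in $[R,2R]$ on the corresponding side of $B'$, and that $G$ has infimum $m'$ and supremum $M'$ on $B'$. Then $\rho_{B'}$ is continuous, and*
$$\rho_{B'}\le C\,\frac{\mathrm{vol}(B')}R\ \text{ everywhere},\qquad \rho_{B'}\ge c\,\frac{\mathrm{vol}(B')}R\ \text{ on }[m'+R/2,\ M'-R/2].$$

*Proof.* Rescale to $R=1$ and $B'=[0,1]^K$. By (F2), the characteristic function of each summand is at most $C\min(1,|\omega|^{-1/d})$ in absolute value. Since $K>d$, their product has bounded integral. Fourier inversion gives continuity and the upper bound.

By (F1), $|g_i'|\le2d^2$. So the $i$-th summand has density at least $1/(2d^2)$ a.e. on its range $[m_i,m_i+r_i]$, where $r_i\in[1,2]$. A point $z\in[m'+\frac12,M'-\frac12]$ can be written as $\sum_i(m_i+\theta r_i)$ with $\frac1{4K}\le\theta\le1-\frac1{4K}$. Each of the first $K-1$ terms can be moved by up to $1/(4K^2)$, with the last term compensating, and all terms stay in their ranges. The convolution integral at $z$ is therefore at least a positive constant. ∎

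Let $[m,M]$ be the range of $G$ on $B$.

**Claim 2.** *If $z<z'\le m+1$, then $\rho_B(z)\le C\rho_B(z')$.*

*Proof.* Let $\Omega$ be a connected component of $\{\bar x\in B:G(\bar x)<z'\}$. Let $\bar w\in\Omega$ minimize $G$ on $\Omega$, and put $R=z'-G(\bar w)\in(0,1]$. Let $J_i'$ be the component of
$$\{x\in J_i:\ g_i(x)<g_i(w_i)+R\}$$
that contains $w_i$, and put $B'=\prod_iJ_i'$.

Moving only the $i$-th coordinate of $\bar w$ within $J_i'$ keeps the point in $\Omega$. So $w_i$ minimizes $g_i$ on $J_i'$. The oscillation of $g_i$ on the compact interval $J_i$ is at least $1\ge R$, so $J_i'\ne J_i$. Therefore the oscillation on $J_i'$ is exactly $R$.

At any point of the boundary of $B'$ relative to $B$, some summand equals $g_i(w_i)+R$ and every other summand is at least $g_j(w_j)$. Thus $G\ge z'$ there. Since $\Omega$ is connected and meets $B'$, we get $\Omega\subseteq B'$.

On $B'$, the function $G$ has infimum $z'-R$ and supremum $z'+(K-1)R$. Both bounds of Claim 1 apply and give
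$$\rho_{B'}(z)\le C\rho_{B'}(z')\le C\rho_B(z').$$

Each $w_i$ is an endpoint of $J_i$ or a critical point of $g_i$. So there are at most $(d+1)^K$ components $\Omega$. Their boxes cover $\{G<z'\}$, and hence $\rho_B(z)\le\sum_{B'}\rho_{B'}(z)$. The claim follows. ∎

Now let $z\le\mu$ and $z<z'\le z+\frac12$. If $z'\le m+1$, use Claim 2. Otherwise $z'\in[m+\frac12,M-\frac12]$, because $M-m\ge K\ge2$. Claim 1 applied to $B$ then gives $\rho_B(z)\le C\rho_B(z')$. The case $z\ge\mu$ follows by negating all the $g_i$. ∎

### E.6 Proof of Theorem 17

By Lemma 12, assume that the $X_i$ are histogram variables with $N$ cells. Absorb constant summands into $I$. If no summand remains, the problem is trivial.

Let $R_i>0$ be the sum of the absolute values of the nonconstant coefficients of $g_i$. The oscillation of $g_i$ on $[0,1]$ is at most $R_i$. By an affine change of variable and equivalence of norms, its oscillation on each cell is at least $c_0R_i/N^d$, for a rational constant $c_0>0$.

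Order the summands so that $R_1\ge R_2\ge\cdots$, and let $K=d+1$. Let $U$ be the sum of the first $\min(n,K)$ summands and $V$ the sum of the others. Put $\psi(z)=P(U+z\in I)$, so that $p=\mathbb E\,\psi(V)$.

**Step 1: approximating $\psi$.** Consider a summand $g_i$ of $U$. Remove from $[0,1]$ a rational interval of radius about $\delta=\eta/(dN)$ around the real part of each complex root of $g_i'$. A histogram density is at most $N$, so this discards mass $O(\eta)$.

Partition the rest into rational intervals, each inside one cell and of length at most $\varepsilon/d$ times its distance from these real parts. Geometric spacing needs only $O(N+\varepsilon^{-1}\log(1/\delta))$ intervals. Factoring $g_i'$ shows that $\log|g_i'|$ varies by at most $\varepsilon$ on each of them. Conditioned on such an interval, $g_i(X_i)$ thus has a density within a factor $e^\varepsilon$ of the uniform density on the image.

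Replace each of these conditional laws by that uniform law. The approximate law of $U$ is then a combination of polynomially many convolutions of at most $K$ uniform laws. Since $K$ is constant, the corresponding approximation of $\psi$ is an explicit piecewise polynomial of polynomial size. Round its values down to $0$ or to a power of $1+\varepsilon$ that is at least $\eta$. After rescaling the accuracies by constants, we obtain
$$\tilde\psi=\sum_jc_j1_{I_j},\qquad|\tilde\psi-\psi|\le\varepsilon\psi+\eta\ \text{ everywhere}.\tag{5}$$
The $I_j$ are polynomially many disjoint intervals with algebraic or infinite endpoints, and $0\le c_j\le2$.

If $n\le K$, return $\tilde\psi(0)$. From now on $n>K$, so $V$ has no atoms.

**Step 2: $\psi$ has no narrow spikes.** Let $h=c_0R_K/N^d$. For $i\le K$, cut each cell into intervals on which $g_i$ has oscillation in $[h,2h]$. To do so, cut whenever the oscillation reaches $h$, and merge any remainder with the last interval. This partition is used only in the analysis.

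The law of $U$ is a finite mixture of laws to which Lemma 16 applies. Split the density of each at its midpoint. This writes the density of $U$ as $\rho=\rho^++\rho^-$, where
$$0\le\rho^\pm(y)\le C\rho(y\pm u)\qquad\text{for all }y\text{ and }0\le u\le h/2 .$$
Integrate over $y\in I-z$. One of the two parts contributes at least half of $\psi(z)$. Hence, for every $z$,
$$\psi\ge\frac{\psi(z)}{2C}\ \text{ on all of }[z,z+h/2]\ \text{ or on all of }[z-h/2,z].\tag{6}$$

**Step 3: the estimate.** Apply Lemma 13 to $V$ with $\gamma=h/(2n)$ and accuracies $\varepsilon',\eta'\le1/2$ chosen below. We may take $R=nR_K$, so that $R/\gamma=2n^2N^d/c_0$ is polynomial. On the event $T=k$, the variable $V$ lies in the window $W_k=[k\gamma,k\gamma+h/2]$. We have
$$\mathbb E\,\tilde\psi(V)=\sum_{j,k}c_j\,P(T=k,\ V\in I_j\cap W_k).$$

Consider a pair $(j,k)$ for which $I_j\cap W_k$ has endpoints $a<b$. All other pairs contribute zero. Estimate the probability in its term by
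$$\tilde F_k(b)-\tilde F_k(a)\ \text{ if }\tilde F_k(b)\le\tilde G_k(a),\qquad\text{and by }\ \tilde G_k(a)-\tilde G_k(b)\ \text{ otherwise}.$$

Put $m_{jk}=\min(F_k(b),G_k(a))$. In the first case the error is at most $\varepsilon'F_k(b)+\eta'$, and
$$F_k(b)\le2(\tilde F_k(b)+\eta')\le2(m_{jk}+\eta').$$
The second case is symmetric. So the error is at most $2\varepsilon'm_{jk}+2\eta'$ in both cases.

We claim that
$$c_j\,m_{jk}\le4Cp+\eta.\tag{7}$$
This is clear if $c_j\le\eta$. Otherwise (5) gives $\psi\ge(c_j-\eta)/2$ on $(a,b)$. Apply (6) at a point of $(a,b)$, and recall that $W_k$ has length $h/2$. If the first alternative holds, then $\psi\ge(c_j-\eta)/(4C)$ on the whole part of $W_k$ to the right of $a$. It follows that
$$p=\mathbb E\,\psi(V)\ge\frac{c_j-\eta}{4C}\,G_k(a).$$
The second alternative gives the same bound with $F_k(b)$ in place of $G_k(a)$. Either way (7) holds.

Let $\Pi\geq1$ be a polynomial bound on the number of pairs. By (7), the total error in our estimate of $\mathbb E\,\tilde\psi(V)$ is at most
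$$\Pi\big(2\varepsilon'(4Cp+\eta)+4\eta'\big).$$
With $\varepsilon'=\varepsilon/\Pi$ and $\eta'=\eta/\Pi$, this is $O(\varepsilon)p+O(\eta)$. Finally, (5) gives $|\mathbb E\,\tilde\psi(V)-p|\le\varepsilon p+\eta$. Every step is deterministic and takes time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$. ∎
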